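# A short proof of pseudo-polynomial solvability for min-max and min-max regret problems with a constant number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten showed that, for a constant number of scenarios, the min-max and min-max regret versions of a linear 0/1 problem are solvable in pseudo-polynomial time, provided its exact version and the associated search problem are. We give a one-paragraph proof. It keeps their aggregation of the scenarios and replaces the rest by a single step: retain one feasible solution for each aggregated value. Both criteria, for minimization and for maximization, are then solved by inspecting the same list. A separate short argument shows that the hypothesis on the search problem can be dropped.

**Keywords:** min-max, min-max regret, exact problem, pseudo-polynomial algorithm.

## 1 Introduction

When the costs in a combinatorial optimization problem are not known in advance, one may list several plausible cost vectors, called scenarios, and look for a solution that performs well in all of them. The min-max criterion judges a solution by its largest cost. The min-max regret criterion judges it by its largest distance from the optimum of a scenario. Both are studied by Kouvelis and Yu [6], and both can make an easy problem NP-hard with only two scenarios.

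Aissi, Bazgan and Vanderpooten [1, Theorem 1] gave a general condition for pseudo-polynomial solvability under a constant number of scenarios: it suffices that solutions of a prescribed cost can be detected and constructed in pseudo-polynomial time. Theirs is the simplest earlier proof that we know. For each candidate optimum, in increasing order, it enumerates the vectors of scenario values that would give this optimum, encodes each vector as an integer, and tests whether that integer is attained. Regret needs a second algorithm, which first solves every scenario separately and then enumerates a shifted family of vectors. Maximization problems are left to an analogous argument.

Our proof shrinks the feasible set before any criterion is considered. We keep one solution for each value of an aggregated cost, and observe that no vector of scenario values is lost. This removes:

- the ordered search for the optimum, with its stopping rule;
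- the enumeration and encoding of candidate vectors;
- the use of an optimization algorithm for the individual scenarios;
- the separate treatments of regret and of maximization.

What remains is one loop, whose correctness follows from the uniqueness of the digits of an integer. The gain is in simplicity, and we claim no improvement in running time.

The ingredients are not new. The aggregated cost is exactly that of [1], and Papadimitriou and Yannakakis [10] had already combined several objectives into one exact problem in this way. Berstein et al. [3, Proposition 2.2] optimize nonlinear functions over matroids by first computing all attained value vectors. Mittal and Schulz [7] and Kasperski and Zieliński [5] obtain approximation schemes by choosing the best member of an approximate Pareto set. Hajiaghayi and Mittal [4, Section 6.8] pack several profits into one to optimize functions of them in Steiner tree problems. Our contribution is to point out that aggregation and selection from a list already give the whole theorem of [1].

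Section 2 fixes the notation and Section 3 gives the proof. Section 4, on which that proof does not depend, removes the search hypothesis and recovers the applications.

## 2 Preliminaries

An instance of a problem $\mathcal P$ consists of a description of a nonempty set $X\subseteq\{0,1\}^m$ and an arbitrary vector $c\in\mathbb N^m$. The goal is to minimize, or to maximize, $c\cdot x$ over $x\in X$.

In the scenario versions, $c$ is replaced by $k$ vectors $c^1,\dots,c^k\in\mathbb N^m$. Put $M=\max\{1,\max_{i,s}c^s_i\}$ and $val(x,s)=c^s\cdot x$, and let $val^*_s$ be the optimum of $\mathcal P$ under $c^s$. The problems MIN-MAX $\mathcal P$ and MIN-MAX REGRET $\mathcal P$ ask for a solution attaining, respectively,

$$\min_{x\in X}\ \max_{s}\ val(x,s)\qquad\text{and}\qquad \min_{x\in X}\ \max_{s}\ |val(x,s)-val^*_s| .$$

If $\mathcal P$ is a maximization problem, the first becomes MAX-MIN $\mathcal P$, that is, $\max_{x\in X}\min_s val(x,s)$.

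When the feasible set is an explicit list $Y$, these problems are solved *by inspection* in $O(km|Y|)$ arithmetic operations: tabulate the values, read off the optimum of each scenario, and select a best solution.

Given $X$, $c$ and an integer $t$, the problem EXACT $\mathcal P$ [9] asks whether some $x\in X$ satisfies $c\cdot x=t$. Its search version asks for such an $x$ when there is one. Running the decision algorithm, followed by the search algorithm if the answer is yes, gives a procedure $\mathrm{FIND}(c,t)$ that returns such an $x$ or reports that none exists.

An algorithm is *pseudo-polynomial* if its running time is polynomial in the length of the input and the largest integer in it. This includes polynomial algorithms.

## 3 A general pseudo-polynomial algorithm

**Theorem 1** ([1]). *Let the number $k$ of scenarios be constant. If EXACT $\mathcal P$ and its search version have pseudo-polynomial algorithms, then so do MIN-MAX $\mathcal P$ (MAX-MIN $\mathcal P$ for a maximization problem) and MIN-MAX REGRET $\mathcal P$.*

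*Proof.* Put $B=mM+1$ and $w=\sum_{s=1}^k B^{s-1}c^s$, and run the following algorithm.

> **Algorithm 1** One solution per aggregated value
>
> 1. Let $Y$ be the set of solutions returned by $\mathrm{FIND}(w,t)$ for $t=0,\dots,B^k-1$.
> 2. Solve the problem by inspection, with $Y$ in place of $X$.

For every $x\in X$, the integers $val(x,1),\dots,val(x,k)$ lie between $0$ and $B-1$, so they are the base-$B$ digits of $w\cdot x$. In particular $w\cdot x<B^k$, so some $y\in Y$ satisfies $w\cdot y=w\cdot x$. Equal integers have equal digits, so $y$ has the same value as $x$ in every scenario. As $Y\subseteq X$, replacing $X$ by $Y$ therefore changes neither the numbers $val^*_s$ nor the optimum of any of the criteria, and the output is optimal over $X$. Finally, $B^k$ bounds the number of calls, the targets, the entries of $w$ and the size of $Y$. Since $B^k$ is polynomial in $m$ and $M$, the algorithm is pseudo-polynomial. $\square$

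The list $Y$ does not depend on the criterion. It therefore serves equally for any efficiently computable function of the values $val(x,s)$ and $val^*_s$, whether monotone or not.

## 4 An improved result using only decision calls

In [1], the search versions for spanning trees and planar matchings are obtained from self-reducibility. No such property is needed, because one more digit in the cost can force variables to zero while $X$ stays unchanged. The deletion procedure below is standard (compare [3, Lemma 2.1]). For the related task of recovering optimal solutions from optimal values, see Orlin, Punnen and Schulz [8].

**Theorem 2.** *Let $k$ be constant. The conclusion of Theorem 1 holds as soon as the decision problem EXACT $\mathcal P$ has a pseudo-polynomial algorithm. At most $(mM+1)^k+m$ calls to this algorithm are needed.*

*Proof.* Take $B$ and $w$ as above. With $B^k$ decision calls we compute $T=\{w\cdot x: x\in X\}$. The digits of the members of $T$ give exactly the vectors of scenario values attained on $X$. From them we read off the numbers $val^*_s$ and an integer $t\in T$ whose vector is optimal for the chosen criterion. It remains to construct an $x\in X$ with $w\cdot x=t$.

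Call $F\subseteq\{1,\dots,m\}$ *avoidable* if some such $x$ vanishes on $F$. Since $0\le\sum_{i\in F}x_i\le m$, the set $F$ is avoidable if and only if some $x\in X$ satisfies

$$(m+1)\,w\cdot x+\sum_{i\in F}x_i=(m+1)\,t .$$

This is an instance of EXACT $\mathcal P$ whose costs and target are at most $(m+1)B^k$.

Start with $F=\emptyset$, which is avoidable. For $i=1,\dots,m$, add $i$ to $F$ if the enlarged set is avoidable. Let $x$ witness that the final set $F$ is avoidable. If $x_i=0$, then $x$ also witnesses the test made at step $i$, so $i\in F$. Hence $x$ is the incidence vector of the complement of $F$, and we have found it with $m$ further calls. $\square$

**Corollary 1** ([1]). *For a constant number of scenarios with nonnegative integer coefficients, there are pseudo-polynomial algorithms for the min-max and min-max regret versions of SPANNING TREE, SHORTEST PATH and WEIGHTED PERFECT MATCHING in planar graphs, and for the max-min and min-max regret versions of KNAPSACK.*

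*Proof.* We apply Theorem 2. Barahona and Pulleyblank [2] show how to decide in pseudo-polynomial time whether a graph has a spanning tree of a given weight, and whether a planar graph has a perfect matching of a given weight.

For KNAPSACK, the usual dynamic program computes the least weight of a set of items with profit exactly $t$. It suffices to compare this weight with the capacity.

For SHORTEST PATH in an acyclic digraph, the sets of path lengths from the origin to each vertex can be computed in topological order. For a general graph, the exact problem for simple paths contains the Hamiltonian path problem, so we first pass to an acyclic digraph. Regard each undirected edge as two opposite arcs. If there are $n$ vertices, take $n$ layers, each a copy of the vertex set. Between consecutive layers, place a copy of every arc and an arc of cost zero from each vertex to its next copy.

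Paths from the origin in the first layer to the destination in the last represent walks in the original graph, and every simple path between these two vertices is represented. Deleting cycles from a walk increases no scenario value. Thus the numbers $val^*_s$ and the optima of both criteria are unchanged, and an optimal layered path yields an optimal simple path. $\square$
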